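\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Sch}{\mathrm{Sch}}

\begin{document}

\title{The Schulze Rule and the Price of Clone Independence in Rank Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the Schulze rule approximates the Kemeny--Young rule when voters report linear orders. With $m$ alternatives, the worst-case ratio between the Kendall-tau cost of a Schulze ranking and the optimal cost is $\sqrt{m/2}+{\rm O}(m^{1/3})$. If only the first $k$ places are taken from the Schulze ranking and the others are filled optimally, the ratio is at most $\lceil\sqrt k\rceil+1$ for every $m$, and at most $3/2$ for $k=1$. We then show that such a loss is forced by independence of clones, in the form that the copies of an alternative take its place in the ranking. Among deterministic rules with this property, each judged by the worst ranking it returns, the Schulze rule is optimal for $k=1$ and optimal up to an additive $2$ for every $k$, when $m$ is unrestricted. For complete rankings it is optimal up to a factor $\sqrt2+{\rm o}(1)$. Within the same class, it also minimizes, for every profile, the worst ratio over all replications of the alternatives.
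\end{abstract}

\section{Introduction}\label{sec:intro}

When pairwise majorities form a cycle, every social ranking has to overrule some of them. The proposal of \citet{Condorcet1785} for choosing which ones has been read in two ways. \citet{Young1988} reads it as maximum-likelihood estimation and arrives at the rule of \citet{Kemeny1959}, which minimizes the total number of disagreements with the voters. \citet{FGN2026} read it as the successive elimination of weak majorities, and show that their procedure \textit{SuccessiveDicut} selects the winners of the Schulze rule \citep{Schulze2011}. They also recall that Condorcet separated two questions, namely ranking all the alternatives and finding the best one.

Each reading has an advantage. The Kemeny--Young rule stays as close as possible to the voters. The Schulze rule is \textit{independent of clones}, so that its outcome cannot be changed by nominating copies of an alternative, whereas the Kemeny--Young outcome can \citep{Tideman1987}. This raises two problems. How much additional disagreement does the Schulze rule create? Could another clone-independent rule create much less?

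We answer both. To cover Condorcet's two questions at once, we let a rule fill the first $k$ of the $m$ places, fill the other places optimally, and divide the resulting cost by the Kemeny--Young optimum. The table below gives the worst-case ratios. Voters report linear orders, and their number is unrestricted. Rules are deterministic, and a rule that returns several rankings is judged by the worst one. Independence of clones means that the copies of an alternative take its place in the ranking.

\begin{center}
\begin{tabular}{lcc}
\hline
 & Schulze rule & Any clone-independent rule\\
\hline
Winner ($m$ unrestricted) & $3/2$ & $\ge 3/2$\\
First $k$ places ($m$ unrestricted) & $\le\lceil\sqrt k\rceil+1$ & $>\sqrt k$\\
Complete ranking & $\sqrt{m/2}+{\rm O}(m^{1/3})$ & $\ge\sqrt m/2-{\rm O}(1)$\\
\hline
\end{tabular}
\end{center}

Thus no rule in this class approximates the Kemeny--Young ranking within a constant factor, whatever its running time, and none can improve much on the Schulze rule. A lower bound of order $\sqrt m$ remains if we only ask that copying an alternative should not reorder the other alternatives. We also prove an optimality statement for each single profile: when the numbers of copies are chosen adversarially, no clone-independent rule has a smaller ratio than the Schulze rule.

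The upper bounds come from one observation. The Schulze rule overrules a strong majority for $v$ over $s$ only if a path of at least equally strong majorities leads from $s$ to $v$. Since individual preferences are transitive, the support against $v$ can rise only slowly along this path. Hence many alternatives on the path are in close contests with $v$, and every ranking pays for those contests. The work lies in not charging the same contest too often. For the sharp constant, we control the charges by the tree of strongly connected components that underlies SuccessiveDicut.

Section~\ref{sec:setup} gives the definitions, and Section~\ref{sec:cost} determines the ratio of the Schulze rule. Section~\ref{sec:clones} treats arbitrary clone-independent rules. Section~\ref{sec:discussion} draws some consequences and states the gap that remains. The appendices contain elementary facts on graphs and two deferred proofs.

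\subsection*{Related literature}

Computing a Kemeny--Young ranking is NP-hard \citep{BTT1989}, and several classical rules have been studied as approximations. The ranking of a random voter has expected ratio at most $2$ \citep[see][]{ACN2008}, the Borda ranking has ratio at most $5$ \citep{CFR2010}, and the Copeland ranking has ratio at most $11$ \citep{FW2015}. To our knowledge, neither the ratio of the Schulze rule nor the best ratio compatible with independence of clones was known.

For rules based on the strongest majorities, the comparisons we know of are qualitative. \citet{Lamboray2007} shows that the winner of a unique prudent order, in the sense of \citet{AR1986}, can occupy any place in the Kemeny--Young ranking. \citet{AB2025} connect the Kemeny--Young rule to ranked pairs by a family of objectives. The only property of the Schulze rule used in our upper bounds is immunity, which is studied by \citet{Heitzig2002} and underlies the Split Cycle rule \citep{HP2023}.

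The closest quantitative work concerns metric distortion, which measures the distance between the voters and a single winner in an unknown metric space. Extending an example of \citet{GKM2017}, \citet{Kempe2020} shows that the Schulze rule and ranked pairs have distortion $\Theta(\sqrt m)$. That is a different objective, but our lower bound for the Schulze rule borrows a device from these papers: a chain of almost unanimous comparisons, together with a few voters who weaken all the opposite comparisons. The factor $1/4$ in the proof of Theorem~\ref{thm:clones}(iii) is the one familiar from nontransitive dice \citep{Usiskin1964}.

\section{The Schulze ranking and the Kemeny--Young cost}\label{sec:setup}

A \emph{ranking} is a linear order on a set $X$ of $m\ge2$ alternatives. A \emph{profile} $\PP$ is a list of $n\ge1$ rankings, one for each voter. Let $\gamma(x,y)$ be the number of voters who prefer $x$ to $y$, and put
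\[
p(x,y)=\gamma(x,y)/n,\qquad c(x,y)=\min\{p(x,y),p(y,x)\}.
\]
A voter who prefers $x$ to $z$ prefers $x$ to $y$ or $y$ to $z$. Hence, for distinct $x,y,z$,
\begin{equation}\label{eq:triangle}
p(x,z)\le p(x,y)+p(y,z).
\end{equation}

The \emph{dissent} of an arc $(x,y)$ is $p(y,x)$. For $\varepsilon\in[0,1]$, let $G_\varepsilon$ be the directed graph on $X$ formed by the arcs of dissent at most $\varepsilon$. Paths are simple and directed. Let $d(x,y)$ be the least $\varepsilon$ such that $G_\varepsilon$ has a path from $x$ to $y$. Thus $n(1-d(x,y))$ is the usual strength of the strongest path.

We say that $x$ \emph{beats} $y$ if $d(x,y)<d(y,x)$. This relation is a strict partial order \citep[Section~4.1]{Schulze2011}. Its linear extensions are the \emph{Schulze rankings}, and their first elements are exactly the Schulze winners.\footnote{These include every ranking that respects all the dicuts found by the recursive use of SuccessiveDicut \citep[Section~5.1]{FGN2026}. Indeed, if $d(x,y)<d(y,x)=\varepsilon$, then $x$ and $y$ are separated when the arcs of dissent $\varepsilon$ are deleted, and the component of $x$ still reaches that of $y$.}

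A ranking is \emph{immune} if
\begin{equation}\label{eq:immune}
d(x,y)\le p(x,y)\qquad\text{whenever it places $x$ above $y$.}
\end{equation}
In words, an objection that $y$ should be above $x$ can be answered by a path from $x$ to $y$ that is at least as strong. Every Schulze ranking is immune, since $d(x,y)\le d(y,x)\le p(x,y)$ when it places $x$ above $y$.

The \emph{cost} of a ranking $\sigma$ is its average Kendall-tau distance to the voters,
\[
K(\sigma)=\sum_{x\text{ above }y\text{ in }\sigma}p(y,x).
\]
The Kemeny--Young rule selects the rankings of minimum cost $K^*$. Each pair $\{x,y\}$ costs at least $c(x,y)$ in any ranking, so
\begin{equation}\label{eq:L}
L\equiv\sum_{\{x,y\}\subseteq X}c(x,y)\le K^*.
\end{equation}
For $1\le k\le m$, let $K_k(\sigma)$ be the minimum cost of a ranking that agrees with $\sigma$ in each of the first $k$ places. Then $K_1(\sigma)\le\dots\le K_m(\sigma)=K(\sigma)$.

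A \emph{rule} $F$ assigns a nonempty set of rankings to every profile on every finite set of alternatives. We write $\Sch$ for the rule that returns all Schulze rankings. Define
\[
\rho_F(m,k)=\sup\frac{K_k(\sigma)}{K^*},\qquad \rho_F(k)=\sup_{m}\rho_F(m,k),
\]
where the first supremum is over all profiles $\PP$ on $m$ alternatives and all $\sigma\in F(\PP)$. We read $0/0$ as $1$ and $a/0$ as $\infty$ for $a>0$.

\begin{example}\label{ex:three}
Let $Y$ be a block of $D$ alternatives that all voters order alike, and let three voters report
\[
a\succ b\succ Y,\qquad b\succ Y\succ a,\qquad Y\succ a\succ b.
\]
The first of these rankings is a Schulze ranking, and it has $K_1=D+1/3$. The second has cost $2D/3+2/3$. Letting $D$ grow gives $\rho_{\Sch}(1)\ge3/2$.
\end{example}

\section{The cost of the Schulze ranking}\label{sec:cost}

\subsection{A bound for the first $k$ places}

Our first bound does not depend on the number of alternatives.

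\begin{theorem}\label{thm:prefix}
For every profile, every immune ranking $\sigma$, and every $1\le k\le m$,
\[
K_k(\sigma)\le\bigl(\lceil\sqrt k\rceil+1\bigr)K^*
\qquad\text{and}\qquad
K_1(\sigma)\le\tfrac32K^*.
\]
\end{theorem}

We prepare three lemmas. Let $S$ be the set of the first $k$ alternatives of $\sigma$. Let
\[
B=\{(s,v)\mid s\in S,\ s\text{ is above }v\text{ in }\sigma,\ p(s,v)<1/2\}
\]
be the set of pairs on which these places overrule a majority, and put
\[
E=\sum_{(s,v)\in B}\bigl(1-2c(s,v)\bigr).
\]
Fix an integer $\lambda\ge1$. We give every pair a budget of $\lambda c(x,y)$. Its balance after paying $1-2c(x,y)$ is
\[
w(x,y)=(\lambda+2)c(x,y)-1.
\]
Write $w^+=\max\{w,0\}$ and $w^-=\max\{-w,0\}$. For $Y\subseteq X$, let $W(Y)$ be the sum of $w^+$ over the unordered pairs in $Y$, and put $W=W(X)$.

\begin{lemma}\label{lem:account}
We have $K_k(\sigma)\le K^*+E$, $W\le\lambda L$, and
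\begin{equation}\label{eq:account}
E\le\lambda L-W+\sum_{(s,v)\in B}w^-(s,v).
\end{equation}
\end{lemma}

\begin{proof}
Take a ranking of cost $K^*$ and move $S$ to the front, in the order of $\sigma$. Only the pairs that meet $S$ are affected. Such a pair cost at least $c$ before. It now costs $1-c$ if it belongs to $B$, and $c$ otherwise. This gives the first claim.

Since $c\le1/2$, every pair satisfies $w^+\le\lambda c$, which gives the second claim. Finally, $1-2c=(\lambda c-w^+)+w^-$. Summing over $B$ and adding the nonnegative terms $\lambda c-w^+$ of all other pairs yields \eqref{eq:account}.
\end{proof}

The next lemma finds close contests along a strong path. The parameter $\eta$ is needed only in Subsection~\ref{sec:sharp}.

\begin{lemma}\label{lem:cross}
Let $\varepsilon>0$, let $0\le\eta\le1/2$, let $h\ge1$ be an integer, and let $s\neq v$. Suppose that either
\begin{enumerate}
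\item[(a)] $Q$ is a path from $s$ to $v$ in $G_\varepsilon$ and $p(s,v)\le\varepsilon+\eta$, or
\item[(b)] $Q$ is a path from $v$ to $s$ in $G_\varepsilon$ and $p(v,s)\le\varepsilon+\eta$.
\end{enumerate}
Then there is a set $I$ of at most $2h$ vertices of $Q$, other than $v$, such that $c(u,v)>2\eta$ for all $u\in I$ and
\begin{equation}\label{eq:cross}
\sum_{u\in I}c(u,v)\ge h-h^2\varepsilon-4h\eta.
\end{equation}
For $h=\lambda$, this set satisfies
\begin{equation}\label{eq:crossw}
\sum_{u\in I}w^+(u,v)\ge\lambda^2\bigl(1-(\lambda+2)\varepsilon\bigr)-4\lambda(\lambda+2)\eta.
\end{equation}
\end{lemma}

\begin{proof}
Reversing all preferences turns (b) into (a) and leaves $c$ unchanged, so assume (a). Let $Q$ be $s=u_1,\dots,u_r=v$. Form a sequence of numbers that starts at $0$, climbs to $\eta$ in steps of at most $\varepsilon$, continues with
\[
p(u_1,v),\ p(u_2,v),\ \dots,\ p(u_{r-1},v),
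\]
and ends with $1$. Each term exceeds the preceding one by at most $\varepsilon$. For $p(u_1,v)$ this is the hypothesis. For the later terms, \eqref{eq:triangle} gives $p(u_{i+1},v)\le p(u_{i+1},u_i)+p(u_i,v)\le\varepsilon+p(u_i,v)$. For the last term, $1-p(u_{r-1},v)$ is the dissent of the last arc of $Q$.

Keep only the terms that exceed all earlier ones. They form a sequence $0=b_0<b_1<\dots<b_g=1$ with gaps at most $\varepsilon$. Put $b_i=0$ for $i<0$ and $b_i=1$ for $i>g$, and choose $j$ with $b_j\le1/2<b_{j+1}$. Write $\Lambda(b)=\min\{b,1-b\}$. For $i=1,\dots,h$,
\[
\Lambda(b_{j+1-i})+\Lambda(b_{j+i})=1-(b_{j+i}-b_{j+1-i})\ge1-(2i-1)\varepsilon.
\]
Hence the values of $\Lambda$ at these $2h$ numbers add up to at least $h-h^2\varepsilon$. Discard the numbers with $\Lambda\le2\eta$, at a loss of at most $4h\eta$. The remaining numbers are distinct and lie strictly between $\eta$ and $1$. They are therefore of the form $p(u,v)$ for distinct vertices $u\ne v$ of $Q$, and these vertices form $I$. This proves \eqref{eq:cross}.

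For $h=\lambda$, the left side of \eqref{eq:crossw} is at least $(\lambda+2)(\lambda-\lambda^2\varepsilon-4\lambda\eta)-2\lambda$, which equals the right side.
\end{proof}

Paths with a common origin can be chosen so that no contest is charged twice.

\begin{lemma}\label{lem:source}
Let $s\in Y\subseteq X$. Let $T$ be a set of alternatives $v\in Y\setminus\{s\}$ such that $p(s,v)<1/2$ and $G_{p(s,v)}$ has a path from $s$ to $v$ inside $Y$. Then
\[
\sum_{v\in T}w^-(s,v)\le\frac{W(Y)}{\lambda^2}
\qquad\text{and}\qquad
\sum_{v\in T}\bigl(1-2c(s,v)\bigr)\le\frac L2.
\]
\end{lemma}

\begin{proof}
Take the tree on $Y$ with root $s$ given by Lemma~\ref{lem:tree}. For $v\in T$, put $\varepsilon=p(s,v)=c(s,v)$. The tree path from $s$ to $v$ lies in $G_\varepsilon$. So does the arc $(v,s)$, and hence $\varepsilon>0$, because $G_0$ is acyclic. Apply Lemma~\ref{lem:cross}(a) to this path with $\eta=0$, and call the resulting set $I(v)$.

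Every member of $I(v)$ is a proper ancestor of $v$. Therefore the unordered pairs $\{u,v\}$ with $v\in T$ and $u\in I(v)$ are all distinct. For $h=\lambda$, inequality \eqref{eq:crossw} and $w^+\ge0$ give
\[
\sum_{u\in I(v)}w^+(u,v)\ge\lambda^2w^-(s,v).
\]
For $h=2$, inequality \eqref{eq:cross} gives $\sum_{u\in I(v)}c(u,v)\ge2(1-2c(s,v))$. Summing over $v\in T$ proves the two claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prefix}]
For each $s\in S$, immunity allows us to apply Lemma~\ref{lem:source} with $Y=X$ and $T=\{v\mid(s,v)\in B\}$. Take $\lambda=\lceil\sqrt k\rceil$. Then
\[
\sum_{(s,v)\in B}w^-(s,v)\le kW/\lambda^2\le W,
\]
so $E\le\lambda L$ by \eqref{eq:account}. If $k=1$, the second claim of Lemma~\ref{lem:source} gives $E\le L/2$. Both bounds now follow from $K_k(\sigma)\le K^*+E$ and \eqref{eq:L}.
\end{proof}

\subsection{The sharp constant}\label{sec:sharp}

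Put
\[
\kappa=\kappa(m,k)=k-\frac{k(k+1)}{2m},
\]
so that $m\kappa$ is the number of pairs decided by the first $k$ places. We have $\kappa\ge1/2$ and $(k-1)/2\le\kappa\le k$.

\begin{theorem}\label{thm:sharp}
For all $m\ge2$ and $1\le k\le m$,
\[
\rho_{\Sch}(m,k)=\sqrt\kappa+{\rm O}(\kappa^{1/3}),
\]
where the implied constant is absolute. In particular, $\rho_{\Sch}(m,m)=\sqrt{m/2}+{\rm O}(m^{1/3})$. The upper bound holds for all immune rankings. The lower bound holds for all Schulze rankings of one profile, and hence under any tie-breaking.
\end{theorem}

The profile for the lower bound is constructed in Appendix~\ref{app:proofs}.

\begin{proof}[Proof of the upper bound]
By Theorem~\ref{thm:prefix}, we may assume $\kappa>64$. Put
\[
\lambda=\lceil\sqrt\kappa\rceil,\qquad M=\kappa^{5/6},\qquad\eta=\kappa^{-1/6}<1/2.
\]
A \emph{cluster} is the vertex set of a strongly connected component of some $G_\varepsilon$, and $\varepsilon(C)$ is the least $\varepsilon$ for which $C$ is such a set. The properties of clusters that we use are listed in Lemma~\ref{lem:clusters}. Call a cluster \emph{large} if it has more than $M$ elements, and \emph{small} otherwise. The set $X$ is large and singletons are small. For $v\in X$, let $C(v)$ be the smallest large cluster containing $v$, and put
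\[
t(v)=\max\{0,\ 1-(\lambda+2)\varepsilon(C(v))\}.
\]

\noindent\underline{Step 1: the deficits.}
Let $(s,v)\in B$ and $\varepsilon=p(s,v)$. The graph $G_\varepsilon$ contains the arc $(v,s)$ and, by immunity, a path from $s$ to $v$. Hence this path lies in one strongly connected component $C$ of $G_\varepsilon$.

If $C$ is small, it lies in a maximal small cluster $Y$. The maximal small clusters are disjoint. Applying Lemma~\ref{lem:source} to each such $Y$ and each $s\in Y$, we see that the sum of $w^-$ over these pairs is at most
\[
\sum_Y|Y|\,W(Y)/\lambda^2\le MW/\lambda^2\le ML/\lambda\le\kappa^{1/3}L.
\]

If $C$ is large, it contains $C(s)$ and $C(v)$, and so $w^-(s,v)\le\min\{t(s),t(v)\}$. A set of $j$ alternatives contains at most $\kappa j$ pairs that meet $S$. Indeed, their number is at most $j(j-1)/2$ if $j\le k$, and at most $kj-k(k+1)/2$ if $k\le j\le m$. Apply this to the set $\{v\mid t(v)>z\}$ and integrate over $z\in[0,1]$. It follows that the sum of $\min\{t(s),t(v)\}$ over all pairs meeting $S$ is at most $\kappa\sum_vt(v)$. Altogether,
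\begin{equation}\label{eq:deficit}
\sum_{(s,v)\in B}w^-(s,v)\le\kappa^{1/3}L+\kappa\sum_{v\in X}t(v).
\end{equation}

\noindent\underline{Step 2: roots.}
Put $f(v)=\sum_{u\ne v}c(u,v)$, so that $\sum_vf(v)=2L$. Let $Z=\{v\mid t(v)>0\}$. Every $v\in Z$ lies on a cycle of $G_\varepsilon$ for some $0<\varepsilon<1/(\lambda+2)$. Apply Lemma~\ref{lem:cross}(a) to the part of this cycle from the successor of $v$ to $v$, with $h=\lceil\lambda/2\rceil$ and with $0$ in place of $\eta$. This gives $f(v)\ge h(1-h/(\lambda+2))\ge\lambda/4$. Hence
\begin{equation}\label{eq:Z}
|Z|\le8L/\lambda.
\end{equation}

In each minimal large cluster choose a vertex that minimizes $f$, and call it a \emph{root}. These clusters are disjoint and have more than $M$ elements, so the sum of $f$ over all roots is at most $2L/M$. For every large cluster $C$, fix a root $r(C)\in C$. Fix also two spanning trees of $C$ in $G_{\varepsilon(C)}$, one directed away from $r(C)$ and one directed toward it.

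Call $v\in Z$ \emph{regular} if it is not a root and $c(v,r(C(v)))\le\eta$. Every root in $Z$ has $f\ge\lambda/4>\eta$, so there are at most $2L/(M\eta)$ of them. Every other irregular member of $Z$ contributes more than $\eta$ to the value of $f$ at a root, so there are at most $2L/(M\eta)$ of these as well. Thus $Z$ has at most $4L/(M\eta)$ irregular members.

\medskip
\noindent\underline{Step 3: disjoint charges.}
Let $v$ be regular and $r=r(C(v))$. If $p(r,v)\le\eta$, call $v$ \emph{high} and take the path from $r$ to $v$ in the first tree of $C(v)$. Otherwise $p(v,r)\le\eta$; call $v$ \emph{low} and take the path from $v$ to $r$ in the second tree. Lemma~\ref{lem:cross}, with $h=\lambda$ and $\varepsilon=\varepsilon(C(v))$, gives a set $I(v)\subseteq C(v)$ with
\[
\sum_{u\in I(v)}w^+(u,v)\ge\lambda^2t(v)-4\lambda(\lambda+2)\eta\ge\lambda^2\bigl(t(v)-8\eta\bigr).
\]

No pair is charged twice. For suppose that $u$ and $v$ are regular, $u\in I(v)$, and $v\in I(u)$. Then $u\in C(v)$ and $v\in C(u)$, so $C(u)=C(v)$ by minimality. Thus $u$ and $v$ use the same root $r$ and the same trees. If both are high, or both are low, then each is a proper ancestor of the other in one tree, which is impossible. If, say, $v$ is high and $u$ is low, then
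\[
c(u,v)\le p(u,v)\le p(u,r)+p(r,v)\le2\eta,
\]
contrary to $u\in I(v)$.

Summing over the regular vertices, and using $t\le1$ for the irregular ones and then \eqref{eq:Z}, we obtain
\[
\sum_{v\in X}t(v)\le\frac W{\lambda^2}+8\eta|Z|+\frac{4L}{M\eta}
\le\frac W{\lambda^2}+\frac{64\eta L}{\lambda}+\frac{4L}{M\eta}.
\]
Since $\kappa\le\lambda^2$, this gives $\kappa\sum_vt(v)\le W+68\kappa^{1/3}L$. By \eqref{eq:account} and \eqref{eq:deficit}, we have $E\le(\lambda+69\kappa^{1/3})L$. Therefore $K_k(\sigma)\le(1+\lambda+69\kappa^{1/3})K^*$.
\end{proof}

\section{Clones, Kemeny--Young, and the Schulze rule}\label{sec:clones}

A \emph{replication} of a profile $\PP$ is obtained by replacing some alternatives by nonempty blocks of \emph{copies}. Every voter puts each block in the place of its original, and all voters order the copies within a block alike. We consider two forms of the axiom of \citet{Tideman1987} for rankings.

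\begin{itemize}
\item[] \textbf{Clone independence:} If $\PP'$ is a replication of $\PP$ and $\sigma\in F(\PP)$, then $F(\PP')$ contains a ranking obtained from $\sigma$ by putting each block, in some order, in the place of its original.
\item[] \textbf{Weak clone independence:} If $\PP'$ is obtained from $\PP$ by replicating one alternative $x$ and $\sigma'\in F(\PP')$, then some ranking in $F(\PP)$ agrees with $\sigma'$ on $X\setminus\{x\}$.
\end{itemize}

The first form follows \citet{Schulze2011}, but we require it only for blocks that all voters order alike. For single-valued rules it implies the second. The second also follows from the version in which only the best-placed copy must keep the place of the original \citep[see][]{BBP2023}. The following fact is essentially due to \citet{Schulze2011}, and Appendix~\ref{app:proofs} verifies it for our definitions.

\begin{proposition}\label{prop:clone}
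The rule $\Sch$ is clone-independent and weakly clone-independent.
\end{proposition}

\subsection{Lower bounds for all clone-independent rules}

The next theorem assumes no other axiom. In particular, $F$ need not be anonymous, neutral, or Condorcet-consistent.

\begin{theorem}\label{thm:clones}
The following statements hold, with absolute implied constants.
\begin{enumerate}
\item[(i)] If $F$ is clone-independent, then $\rho_F(k)>\sqrt k$ for every $k\ge1$, and $\rho_F(1)\ge3/2$.
\item[(ii)] If $F$ is clone-independent, then $\rho_F(m,k)\ge\sqrt\theta-{\rm O}(1)$, where $\theta=j(m-j)/m$ and $j=\min\{k,\lfloor m/2\rfloor\}$. In particular, $\rho_F(m,m)\ge\sqrt m/2-{\rm O}(1)$.
\item[(iii)] If $F$ is weakly clone-independent, then $\rho_F(m,m)\ge\sqrt m/8-{\rm O}(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For even $\ell\ge4$, consider the cyclic profile on $y_0,\dots,y_{\ell-1}$, with indices modulo $\ell$. It has $\ell$ voters, and voter $a$ reports $y_a\succ y_{a+1}\succ\dots\succ y_{a-1}$. Thus $p(y_{a+i},y_a)=i/\ell$ for $1\le i\le\ell-1$.

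Replace $y_1$ by $j$ copies and $y_0$ by $D$ copies. We bound $K^*$ by the cost of the ranking of voter $\ell/2+1$. This ranking follows a weak majority on every pair containing a copy of $y_0$ or $y_1$, and there are at most $\ell^2/2$ other pairs. Since $\sum_{i=1}^{\ell-1}\min\{i,\ell-i\}=\ell^2/4$, we get
\begin{equation}\label{eq:cycleopt}
K^*\le\frac D\ell\Bigl(j+\frac{\ell^2}4-1\Bigr)+\frac{j\ell}4+\frac{\ell^2}2.
\end{equation}

Let $F$ be clone-independent, and take a ranking that it selects on the cyclic profile. Shift the indices so that this ranking begins with $y_1$. On the replicated profile, $F$ selects a ranking $\sigma$ that begins with the $j$ copies of $y_1$. Counting only the pairs that contain a copy of $y_0$, we find that for $k\ge j$,
\begin{equation}\label{eq:cyclecost}
K_k(\sigma)\ge\frac D\ell\Bigl(j(\ell-1)+\frac{\ell^2}4-1\Bigr).
\end{equation}

\noindent\underline{Proof of (i).}
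Take $j=k$, $u=\lceil\sqrt k\rceil$, and $\ell=2u+2$, and let $D\to\infty$. Then \eqref{eq:cycleopt} and \eqref{eq:cyclecost} give
\[
\rho_F(k)\ge1+\frac{2ku}{k+u^2+2u}.
\]
For $k=1$ this is $3/2$. In general, $(u-\sqrt k)^2<1$ implies $k+u^2+2u<2u(\sqrt k+1)+1$. Multiplying the last expression by $\sqrt k-1$ gives $2ku-2u+\sqrt k-1<2ku$. Hence the fraction exceeds $\sqrt k-1$.

\medskip
\noindent\underline{Proof of (ii).}
We may assume that $\theta$ is large. Take $\ell=2\lceil\sqrt\theta\rceil+2$ and $D=m-j-\ell+2$. Since $m-j\ge j\ge\theta$, we have $jD=m\theta(1-{\rm O}(\theta^{-1/2}))$. Thus \eqref{eq:cyclecost} gives $K_k(\sigma)\ge m\theta(1-{\rm O}(\theta^{-1/2}))$, while \eqref{eq:cycleopt} gives
\[
K^*\le m\theta/\ell+m\ell/4+\ell^2/2\le m\sqrt\theta+{\rm O}(m).
\]

\noindent\underline{Proof of (iii).}
We may assume that $m$ is large. Take $\ell=2\lceil\sqrt m/2\rceil$ and $D=\lfloor(m-\ell+2)/2\rfloor$. If $m$ is odd, add to the cyclic profile an alternative that every voter ranks last. Replace \emph{every} $y_i$ by $D$ copies, and take a ranking selected by $F$.

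In each block, mark the copy that comes $\lceil D/2\rceil$th in this ranking. Shift the indices so that the marked copy of $y_1$ is the highest marked copy. Then at least $D/2$ copies of $y_1$ are above at least $D/2$ copies of $y_0$. Undo the replication of $y_2,\dots,y_{\ell-1}$, one block at a time. By weak clone independence, the resulting profile on $m$ alternatives has a selected ranking $\sigma$ that orders the copies of $y_0$ and $y_1$ as before. Hence
\[
K(\sigma)\ge\frac{D^2}4\Bigl(1-\frac1\ell\Bigr)=\frac{m^2}{16}-{\rm O}(m^{3/2}).
\]
On the other hand, \eqref{eq:cycleopt} with $j=D$ gives $K^*\le m^{3/2}/2+{\rm O}(m)$.
\end{proof}

\begin{corollary}\label{cor:optimal}
Let $F$ be any clone-independent rule.
\begin{enumerate}
\item[(i)] $\rho_{\Sch}(1)=3/2\le\rho_F(1)$, and $\rho_{\Sch}(k)<\rho_F(k)+2$ for every $k$.
\item[(ii)] If $k\to\infty$ and $k/m\to0$, then $\rho_{\Sch}(m,k)\le(1+{\rm o}(1))\rho_F(m,k)$.
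\item[(iii)] If $k\to\infty$, then $\rho_{\Sch}(m,k)\le(\sqrt2+{\rm o}(1))\rho_F(m,k)$, uniformly in $m\ge k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Example~\ref{ex:three} and Theorems~\ref{thm:prefix} and~\ref{thm:clones}(i). For the other parts, compare Theorems~\ref{thm:sharp} and~\ref{thm:clones}(ii). If $k/m\to0$, then $\kappa/\theta\to1$. Moreover, $\kappa\le2\theta$ always holds: for $k\le m/2$ we have $\kappa\le k\le2\theta$, and otherwise $\kappa\le(m-1)/2\le2\theta$.
\end{proof}

\subsection{Optimality on every profile}

We now fix the preferences and let only the numbers of copies vary. Let $R_F(\PP)$ be the supremum of $K(\sigma)/K^*$ over all replications $\PP'$ of $\PP$ and all $\sigma\in F(\PP')$, with both costs computed in $\PP'$. Let $\varepsilon^*$ be the least $\varepsilon$ such that the graph $G_\varepsilon$ of $\PP$ has a cycle. Since $G_0$ is acyclic, $\varepsilon^*\ge1/n$.

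\begin{theorem}\label{thm:instance}
For every profile $\PP$ and every clone-independent rule $F$,
\[
R_F(\PP)\ge R_{\Sch}(\PP)=\max\Bigl\{1,\frac{1-\varepsilon^*}{\varepsilon^*}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Denote the maximum by $\beta$. Let $\sigma$ be a Schulze ranking of a replication $\PP'$, and suppose that it places $x$ above $y$ with $\varepsilon=p(x,y)<1/2$. By immunity, the graph $G_\varepsilon$ of $\PP'$ has a cycle. Its arcs inside a block follow the common order of the voters, so the cycle visits at least two blocks. It therefore projects to a closed walk in the graph $G_\varepsilon$ of $\PP$, and $\varepsilon\ge\varepsilon^*$. Thus the pair costs $1-\varepsilon\le\beta c(x,y)$. Every other pair costs $c$. Hence $K(\sigma)\le\beta L\le\beta K^*$, which gives $R_{\Sch}(\PP)\le\beta$.

By Proposition~\ref{prop:clone}, it remains to show $R_F(\PP)\ge\beta$. We may assume $\varepsilon^*<1/2$. A ranking in $F(\PP)$ reverses some arc of a cycle of $G_{\varepsilon^*}$, so it places some $x$ above some $y$ with $p(x,y)\le\varepsilon^*$. Replace each of $x$ and $y$ by $D$ copies. Then $F$ selects a ranking of cost at least $(1-\varepsilon^*)D^2$. Putting the block of $y$ above that of $x$, each in the voters' order, costs at most $\varepsilon^*D^2+2mD+m^2$. Let $D\to\infty$.
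\end{proof}

The rankings that overrule no majority of dissent below $\varepsilon^*$ are, when $\varepsilon^*\le1/2$, the prudent orders of \citet{AR1986}. The proof shows that this bottleneck criterion is what the Kemeny--Young criterion becomes when the numbers of copies are unknown. This links the two readings of Condorcet that \citet{FGN2026} contrast.

\section{Discussion}\label{sec:discussion}

\subsection{Condorcet's two questions}

Suppose that independence of clones is required only of the winner: if $x$ heads a ranking in $F(\PP)$, then on every replication $x$ or one of its copies heads a selected ranking. The case $k=1$ of Theorem~\ref{thm:clones}(i) uses nothing more. Since $K\ge K_1$, no such rule guarantees a ratio below $3/2$ for complete rankings. The rule that puts a Schulze winner first and fills the other places optimally has this property by Proposition~\ref{prop:clone}, and it guarantees $3/2$ by Theorem~\ref{thm:prefix}.

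Condorcet's two questions therefore have different prices. Protecting the winner against clones costs a factor of exactly $3/2$, whereas protecting the whole ranking costs a factor $\Theta(\sqrt m)$.

\subsection{The number of voters and randomization}

Fix $n\ge3$ and leave $m$ unrestricted. We always have $\varepsilon^*\ge1/n$, with equality for the cyclic profile on $n$ alternatives. By Theorem~\ref{thm:instance}, the worst-case ratio of the Schulze rule for complete rankings is then exactly $n-1$, and no clone-independent rule does better. A dictatorship also guarantees $n-1$, because every pair in its ranking is supported by at least one voter.

Our lower bounds do not extend to the expected cost of randomized rules. Choosing the ranking of a uniformly random voter commutes with replication, and its expected cost is $\sum_{\{x,y\}}2c(x,y)(1-c(x,y))\le2K^*$.

\subsection{Other rules and the remaining gap}

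Every ranking produced by ranked pairs \citep{Tideman1987} is immune, since that rule rejects a majority only when it closes a cycle with majorities that are at least as strong. Hence the upper bounds of Theorems~\ref{thm:prefix} and~\ref{thm:sharp} hold for ranked pairs under any tie-breaking. The lower bound of Theorem~\ref{thm:sharp} is proved only for the Schulze rule.

For complete rankings, the best ratio of a clone-independent rule lies between $(1/2-{\rm o}(1))\sqrt m$ and $(1/\sqrt2+{\rm o}(1))\sqrt m$. We have not determined this constant, and we do not claim that the Schulze rule attains it.

\begin{center}
\Large{\bf Appendix}
\end{center}

\appendix
\numberwithin{lemma}{section}

\section{Facts on threshold graphs}\label{app:graph}

The graphs $G_\varepsilon$ grow with $\varepsilon$. The graph $G_1$ is complete. The graph $G_0$ is acyclic, because all its arcs agree with the ranking of the first voter. The following two facts are standard.

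\begin{lemma}\label{lem:tree}
Let $s\in Y\subseteq X$. There is a spanning tree of $Y$, directed away from $s$, with the following property. Whenever $G_\varepsilon$ has a path from $s$ to $v$ inside $Y$, the tree path from $s$ to $v$ lies in $G_\varepsilon$.
\end{lemma}

\begin{proof}
Start from $\{s\}$ and repeatedly add an arc of least dissent from the current set to a new vertex of $Y$. Until $v$ is added, the given path contains an arc that leaves the current set. Hence every arc added up to and including the arc into $v$ has dissent at most $\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:clusters}
The set $X$ and all singletons are clusters, and any two clusters are nested or disjoint. If $C\subseteq C'$ are clusters, then $\varepsilon(C)\le\varepsilon(C')$. If $|C|\ge2$, then $\varepsilon(C)>0$.
\end{lemma}

\begin{proof}
The graph $G_\varepsilon$ changes only at the finitely many values of $p$, so $\varepsilon(C)$ is well defined. As $\varepsilon$ grows, the partition into strongly connected components becomes coarser. It consists of singletons at $\varepsilon=0$ and of $X$ alone at $\varepsilon=1$. All claims follow.
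\end{proof}

\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:clone}]
Regard an alternative that is not replicated as a block of size one. A path between different blocks projects to a walk between their originals, and the arcs between blocks keep their dissent. Conversely, a path between two originals lifts to a path between any of their copies. Hence $d$ is unchanged between different blocks. Within a block, $d(x,y)=0$ when the voters place $x$ above $y$.

It follows that substituting the blocks, in the voters' order, into a Schulze ranking gives a Schulze ranking. This is clone independence.

If only $x$ is replicated, a Schulze ranking of $\PP'$ restricts to a linear extension of the original relation ``beats'' on $X\setminus\{x\}$. By transitivity, all alternatives that beat $x$ precede all those beaten by $x$. Inserting $x$ between these two groups gives a Schulze ranking of $\PP$.
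\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
Every ratio is at least $1$, so we may assume that $\kappa$ is large. Recall that $\kappa\le k\le2\kappa+1$. Put
\[
\ell=2\lceil\sqrt\kappa\rceil,\qquad q=\lceil\kappa^{1/6}\rceil,\qquad g=\lfloor(k-\ell-2)/q\rfloor.
\]
Partition $X$ into groups $\Gamma_1,\dots,\Gamma_{q+1}$, where the first $q$ groups have $g$ elements each. Every group has at least $\ell+2$ elements. Group $\Gamma_i$ consists of $\ell+1$ \emph{connectors} $z_{i,0},\dots,z_{i,\ell}$ and a nonempty block $Y_i$, which all voters rank consecutively and order alike.

\medskip
\noindent\underline{The voters.}
There are $\ell$ \emph{main} rankings, numbered $a=1,\dots,\ell$, and each is reported by $2\ell-1$ voters. All of them order the blocks as $Y_{q+1}\succ\dots\succ Y_1$. Let gap $i$ be the space directly above $Y_i$, and let gap $0$ be the space below $Y_1$. Main ranking $a$ puts $z_{i,j}$ in gap $i$ if $j\ge a$, and in gap $i-1$ otherwise. Within a gap, connectors are ordered lexicographically by $(i,j)$, smaller pairs first.

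There are two \emph{opposing} rankings, and each is reported by $\ell$ voters. Both have $\Gamma_1\succ\dots\succ\Gamma_{q+1}$ and $z_{i,0}\succ\dots\succ z_{i,\ell}$. One puts every $Y_i$ first in its group, and the other puts it last.

Thus $n=\ell(2\ell+1)$. Each main ranking has a share of less than $1/\ell$ of the voters, and so do the two opposing rankings together.

\medskip
\noindent\underline{The Schulze rankings.}
For $y\in Y_i$, each of the arcs $(y,z_{i,0})$ and $(z_{i,\ell},y)$ is opposed by exactly $\ell$ voters. The arc $(z_{i,j-1},z_{i,j})$ is opposed only by the $2\ell-1$ voters of main ranking $j$. The arc $(z_{i,\ell},z_{i+1,0})$ is opposed by nobody. Using these arcs, we get $d(x,x')\le(2\ell-1)/n$ whenever $x$ belongs to an earlier group than $x'$.

Every arc from a later group to an earlier one is opposed by all $2\ell$ opposing voters, so $d(x',x)\ge2\ell/n$. Hence every Schulze ranking $\sigma$ lists the groups in the order $\Gamma_1,\dots,\Gamma_{q+1}$. The set $S$ of its first $k$ alternatives consists of $\Gamma_1,\dots,\Gamma_q$ and at most $\ell+2+q$ further alternatives.

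\medskip
\noindent\underline{The cost of $\sigma$.}
Let $H$ be the number of pairs whose members lie in two different blocks. All these pairs meet $S$, so $H\le m\kappa$. Any other pair that meets $S$ contains a connector, or meets $S\cap\Gamma_{q+1}$, or lies inside one of $Y_1,\dots,Y_q$. There are ${\rm O}(mq\ell+qg^2)={\rm O}(m\kappa^{5/6})$ such pairs. On each of the $H$ pairs, the first $k$ places of $\sigma$ overrule all main voters. Therefore
\[
K_k(\sigma)\ge H(1-1/\ell)=m\kappa\bigl(1-{\rm O}(\kappa^{-1/6})\bigr).
\]

\noindent\underline{The optimal cost.}
Consider main ranking $\ell/2+1$. Pairs inside a block cost nothing. The $H$ pairs between blocks cost at most $H/\ell$. Pairs of connectors cost ${\rm O}(q^2\ell^2)={\rm O}(\kappa^{4/3})$ in total.

It remains to count the pairs formed by a connector and some $y\in Y_i$. The opposing voters contribute at most $1/\ell$ for each connector, and hence ${\rm O}(q)$ for each $y$. The main rankings all agree on the position of $y$ relative to the connectors of other groups. On the pair $\{z_{i,j},y\}$, exactly $\min\{j,\ell-j\}$ of them disagree with the chosen one. They therefore contribute at most $\sum_{j=0}^{\ell}\min\{j,\ell-j\}/\ell=\ell/4$ for each $y$. Since $\kappa\le m$,
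\[
K^*\le\frac{m\kappa}\ell+\frac{m\ell}4+{\rm O}(mq+\kappa^{4/3})\le m\sqrt\kappa+{\rm O}(m\kappa^{1/3}).
\]
Dividing the two estimates gives $K_k(\sigma)/K^*\ge\sqrt\kappa-{\rm O}(\kappa^{1/3})$.
\end{proof}

\end{document}
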